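# ILP formulation and asymptotically tight approximation of the Degree-Constrained Minimum Spanning Hierarchy problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a connected graph $G$ with positive edge costs and an integer $B\ge2$, the Degree Constrained Minimum Spanning Hierarchy (DCMSH) problem asks for a cheapest tree of maximum degree at most $B$ that is mapped homomorphically into $G$ and covers all its vertices. Merabet, Molnár and Durand proved the problem NP-hard and formulated it as an Integer Linear Program (ILP). They asked whether the approximation ratio $B/(B-1)$ can be improved and whether the problem is APX-complete. In this paper, both questions are answered. We give an exact ILP with three integer variables per edge and prove that, for every $B\ge3$, its linear relaxation can be rounded within a factor $1+1/B$. The problem is shown to be APX-complete for every fixed $B\ge2$. For all sufficiently large $B$, we obtain the ratio $1+\frac1B-\Omega\big(\frac1{B\ln B}\big)$ in deterministic polynomial time, and we prove that the ratio $1+\frac1B-O\big(\frac{(\ln\ln B)^2}{B\ln B}\big)$ is NP-hard to achieve, even with unit costs.

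*Keywords:* Degree-Constrained Spanning Problem, Spanning Hierarchy, Integer Linear Programming, Integrality Gap, Approximation, DCMSH.

## 1. Introduction

Broadcasting in a network requires a connected structure that reaches every node. When a node can duplicate an incoming signal only a limited number of times, as in optical networks, this structure is subject to a degree constraint. A spanning tree respecting the constraint may not exist. However, a signal can often come back to a node and be duplicated again. The route is then a *hierarchy* [2], that is, a tree mapped into the network by a homomorphism. The bound $B$ applies to each visit of a node, and a link is paid for each time it is used.

Finding a cheapest such route is the DCMSH problem. Merabet, Molnár and Durand [1] prove that it is NP-hard for every $B\ge2$ and solve it exactly by an ILP. This program has one binary variable for each possible passage through each arc, and it comes with no guarantee on its linear relaxation. To our knowledge, the best approximation ratio for $B\ge3$ is still $B/(B-1)$ [3]. Two tasks are left open in [1]: to improve this ratio by means of a linear relaxation, and to decide whether the problem is APX-complete or has an approximation scheme.

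In this study, we strengthen both the formulation and the hardness theorem.

1. We give an exact ILP of polynomial size with three integer variables per edge. For every $B\ge3$, a hierarchy of cost at most $1+1/B$ times the value of its relaxation can be found in polynomial time (Theorem 5.1). For $B=3$, the ratio falls from $3/2$ to $4/3$.
2. The problem is APX-complete for every fixed $B\ge2$ (Theorem 3.2).
3. There are absolute constants $c_0,C_0>0$ such that, if $\mathrm P\ne\mathrm{NP}$ and $B$ is sufficiently large, the infimum $\alpha_B$ of the ratios achievable in polynomial time satisfies
$$
1+\frac1B-\frac{C_0(\ln\ln B)^2}{B\ln B}\;\le\;\alpha_B\;\le\;1+\frac1B-\frac{c_0}{B\ln B}
$$
(Theorems 3.4 and 6.4).

Thus the term $1/B$ given by the relaxation is asymptotically the best possible, and the next term is determined up to a factor $O((\ln\ln B)^2)$.

Section 2 reviews related results. Section 3 defines the problem and establishes its hardness. Section 4 shows how to pass from fractional trees to trees, and from trees to hierarchies. The ILP is presented and rounded in Section 5. The algorithm for large $B$ is the subject of Section 6, and Section 7 concludes.

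## 2. Previous works

For the degree constrained minimum spanning tree problem, even feasibility is NP-complete, so approximation algorithms relax the constraint. Singh and Lau [5] compute a tree of at most optimal cost that exceeds each bound by at most one. Király, Lau and Singh [6] extend this to matroid bases, and we use their argument in Proposition 4.4.

Hierarchies were introduced by Molnár [2]. The ratio $B/(B-1)$ of Molnár, Durand and Merabet [3] is obtained by repeating edges of a minimum spanning tree, and it is the best possible for algorithms based only on such a tree. The operation called a *return* in Section 4 comes from that work. Bounds that depend on the vertex are considered in [7, 8]. For $B=2$, a hierarchy is a walk. The ratio $3/2$ is then classical [9], and a slightly smaller one follows from [10, 11]. Our algorithms concern $B\ge3$.

The closest use of linear programming is due to Singh and Zenklusen [4]. They study $k$-trails, which are hierarchies with degree bound $k$ using each edge at most once. They find a $(2k-1)$-trail that costs no more than the cheapest $k$-trail. Their algorithm relaxes the degree bound, whereas ours respect it.

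Our lower bound for large $B$ goes through vertex cover in hypergraphs. Dinur, Guruswami, Khot and Regev [12] showed that it is NP-hard to distinguish hypergraphs having a very small cover from those in which every cover contains nearly all vertices. Guruswami and Lee [13] observed that the degrees can be taken bounded. We need a good explicit bound on these degrees, so we give a direct reduction, in the spirit of the set cover reductions of Feige [14] and Trevisan [15].

## 3. Problem formulation and complexity

### 3.1. Hierarchies

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices and positive rational edge costs $c_e$.

**Definition 3.1.** *A spanning hierarchy of $G$ is a tree $Q$ together with a surjective map from its vertices to $V$ that sends adjacent vertices to adjacent vertices. The preimages of $v\in V$ are its occurrences. The cost of the hierarchy is the sum, over the edges of $Q$, of the costs of their images.*

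**Definition 3.2.** *A spanning hierarchy is feasible if $Q$ has maximum degree at most $B$. The DCMSH problem asks for a feasible hierarchy of minimum cost. This cost is denoted by $\mathrm{OPT}$.*

Throughout the paper, $q=B-1$. Let $A$ contain the two orientations of every edge, each with the cost of that edge. For $y\in\mathbb R_+^A$, let $y^+(v)$ and $y^-(v)$ be the sums of $y$ over the arcs leaving and entering $v$. A pair $(T,y)$, where $T$ is a spanning tree of $G$ and $y\in\mathbb Z_+^A$, is *admissible* if
$$
\deg_T(v)+y^+(v)\le B+q\,y^-(v)\qquad\text{for all }v\in V. \tag{1}
$$
Its cost is $c(T)+c(y)$, where $c(y)=\sum_a c_ay_a$.

**Lemma 3.1.** *Every feasible hierarchy yields an admissible pair of the same cost, and conversely. Both transformations take time polynomial in the sizes of $G$ and of the hierarchy.*

*Proof.* Root $Q$ and list its vertices in breadth-first order. For each vertex of $G$ other than the image of the root, select the edge joining its first occurrence to the parent of that occurrence. This edge leads to a vertex of $G$ that appeared earlier, so the selected edges map to a spanning tree $T$. Direct the other edges of $Q$ away from the root, and let $y$ count their images. A vertex $v$ has $1+y^-(v)$ occurrences, whose degrees add up to $\deg_T(v)+y^+(v)+y^-(v)$. This sum is at most $B(1+y^-(v))$, which is (1).

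Conversely, start from $T$. For each unit of $y$ on an arc $(u,v)$, attach a new occurrence of $v$ as a leaf to the original occurrence of $u$. By (1), the occurrences of each vertex have average degree at most $B$. We balance them as in [4, Lemma 2.1]. If an occurrence $v'$ has degree greater than $B$, another occurrence $v''$ of the same vertex has degree less than $B$. Take a neighbour of $v'$ that is not on the path from $v'$ to $v''$, and attach it to $v''$ instead. The result is a hierarchy of the same cost, with a smaller total excess of the degrees over $B$. Repeating this makes it feasible. $\square$

### 3.2. Hardness for every degree bound

The next reduction uses pendant vertices as in [1, Theorem 3.3]. Its costs are chosen so that repeating a vertex never pays.

**Theorem 3.2.** *For every fixed $B\ge2$, the DCMSH problem is APX-complete. In particular, it has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.*

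*Proof.* Membership in APX is known [3]. We reduce from the travelling salesman problem with distances 1 and 2, which is APX-hard [16, 17]. Given an instance on $N$ points, give cost $B$ to the pairs at distance 1 and cost $B+1$ to the other pairs, called long. Attach $B-2$ pendant vertices to each point by edges of cost $B$. Then $n=(B-1)N$. Let $\nu$ be the least number of long edges in a Hamiltonian path on the points. Such a path and the pendant edges give $\mathrm{OPT}\le B(n-1)+\nu\le B^2N$.

Consider an admissible pair $(T,y)$ of cost $B(n-1)+t$. All pendant edges belong to $T$. The rest of $T$ is a tree on the points in which $v$ has degree at most $2+qy^-(v)$. Deleting at most $q\,y(A)$ edges splits this tree into paths. Join them into a Hamiltonian path by the same number of edges. Each replacement adds at most 1 to the cost, and $q\,y(A)\le c(y)$. Hence the path has at most $t$ long edges.

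A $(1+\varepsilon)$-approximate hierarchy therefore gives a tour of length at most $N+\nu+1+\varepsilon B^2N$. Every tour has length at least $N+\nu$, so the ratio is at most $1+\varepsilon B^2+1/N$. Instances with $N<1/\varepsilon$ are solved by enumeration. $\square$

### 3.3. Hardness for large degree bounds

A *label cover* instance consists of a bipartite graph with sides $L$ and $R$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_{uz}:\Sigma\to\Sigma'$ for each edge $uz$ with $u\in L$, $z\in R$. A labelling of $L$ by $\Sigma$ and of $R$ by $\Sigma'$ satisfies $uz$ if $\pi_{uz}$ sends the label of $u$ to the label of $z$.

We use the following consequence of the PCP theorem and of parallel repetition [17, 18, 14]. For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which at most a fraction $\varepsilon$ can be satisfied. This holds for biregular graphs whose degrees and alphabet sizes are at most $(1/\varepsilon)^{O(1)}$, with an absolute constant in the exponent.

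**Lemma 3.3.** *For every fixed prime $k\ge5$, it is NP-hard to distinguish the following two cases for a hypergraph on $N$ vertices:*

- *some vertex cover has $N/k$ vertices;*
- *every vertex cover has at least $(1-2/k)N$ vertices.*

*This holds for hypergraphs with nonempty hyperedges of size $O(k\ln k)$ and maximum degree $\exp(O(k\ln^2k))$, the implied constants being absolute.*

*Proof.* Take a label cover instance with $\varepsilon=1/(16k^5)$. Its maximum degree $D$ and $|\Sigma|$ are $k^{O(1)}$. Let $r\ge2$ be minimal with $k^{r-1}\ge|\Sigma|$, and put $\Omega=\mathbb F_k^r$. Then $|\Omega|=k^{O(1)}$. Assign to the labels $\sigma\in\Sigma$ distinct vectors with first coordinate 1, and let $\Omega_\sigma$ be the hyperplane orthogonal to the vector of $\sigma$. Under the uniform measure on $\Omega$, the sets $\Omega_\sigma$ have measure $1/k$ and are pairwise independent. For $P\subseteq\Omega$, define
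$$
\Lambda(P)=\{\sigma\in\Sigma: P\cap\Omega_\sigma=\emptyset\}.
$$

Put $s=\lceil2k\ln(2|\Sigma|)\rceil$. The vertex set of the hypergraph is $L\times\Omega$. Consider any $z\in R$, any neighbours $u,u'$ of $z$ (possibly equal), and any nonempty sets $P,P'\subseteq\Omega$ of size at most $s$. We create the hyperedge $(\{u\}\times P)\cup(\{u'\}\times P')$ whenever
$$
\pi_{uz}(\Lambda(P))\cap\pi_{u'z}(\Lambda(P'))=\emptyset. \tag{2}
$$
Hyperedges have size at most $2s$, and each vertex lies in at most $D^2|\Omega|^{2s}=\exp(O(k\ln^2k))$ of them.

Suppose that a labelling $\sigma(\cdot)$ satisfies all edges. The set $\{(u,\omega):\omega\in\Omega_{\sigma(u)}\}$ has $N/k$ elements. If it missed a hyperedge, the label of $z$ would belong to both sets in (2). So it is a cover.

Now suppose that a set $I$ of more than $2N/k$ vertices contains no hyperedge. Let $I_u=\{\omega:(u,\omega)\in I\}$, and call $u$ *good* if the measure $\mu_u$ of $I_u$ is at least $1/k$. More than a fraction $1/k$ of $L$ is good. For a good $u$, call $\sigma$ *rare* if $|I_u\cap\Omega_\sigma|<|I_u|/(2k)$.

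The functions $f_\sigma=\mathbf 1_{\Omega_\sigma}-1/k$ are orthogonal and satisfy $\|f_\sigma\|^2\le1/k$. A rare label has $|\langle\mathbf 1_{I_u},f_\sigma\rangle|>\mu_u/(2k)$. Bessel's inequality gives
$$
\sum_\sigma\frac{\langle\mathbf 1_{I_u},f_\sigma\rangle^2}{\|f_\sigma\|^2}\le\mu_u,
$$
so there are at most $4k/\mu_u\le4k^2$ rare labels.

Draw $s$ independent uniform points of $I_u$. The probability that they miss $\Omega_\sigma$ for some label that is not rare is at most $|\Sigma|e^{-s/(2k)}\le1/2$. Hence there is a nonempty set $P_u\subseteq I_u$ with $|P_u|\le s$ and $|\Lambda(P_u)|\le4k^2$. Since $I$ contains no hyperedge, $\pi_{uz}(\Lambda(P_u))$ and $\pi_{u'z}(\Lambda(P_{u'}))$ intersect for any good neighbours $u,u'$ of $z$. Taking $u=u'$ shows that $\Lambda(P_u)$ is nonempty.

Label each good $u$ uniformly from $\Lambda(P_u)$. For each $z$ having a good neighbour, fix one such neighbour $u'$ and label $z$, independently, uniformly from $\pi_{u'z}(\Lambda(P_{u'}))$. An edge with a good end in $L$ is satisfied with probability at least $1/(16k^4)$. By biregularity, the expected fraction of satisfied edges exceeds $1/(16k^5)=\varepsilon$. $\square$

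**Theorem 3.4.** *There is a constant $C_0$ such that, for every sufficiently large fixed $B$, it is NP-hard to approximate the DCMSH problem with unit costs within*
$$
1+\frac1B-\frac{C_0(\ln\ln B)^2}{B\ln B}.
$$

*Proof.* Take a hypergraph from Lemma 3.3 and call its $N$ vertices *centres*. Join the centres by a path, and attach $B-2$ pendant vertices to each of them. For each hyperedge $e$, add $2|e|+1$ *clients*, each adjacent exactly to the centres in $e$. All costs are 1.

A centre is adjacent to at most $\exp(C_1k\ln^2k)$ clients, for an absolute constant $C_1$. By Bertrand's postulate, for large $B$ we can choose a prime $k=\Theta(\ln B/(\ln\ln B)^2)$ for which this number is at most $\sqrt B$. In particular, $n\le N(B-1+\sqrt B)$.

Suppose that $Y$ is a cover of size $N/k$. Let $T$ consist of the path, the pendant edges, and one edge from each client to a centre of $Y$. For each centre of $Y$, put one unit of $y$ on an arc entering it from one of its pendant vertices. Since $\sqrt B\le q$, the pair is admissible. Thus $\mathrm{OPT}\le n-1+N/k$.

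Conversely, let $(T,y)$ be admissible, and let $Y$ be the set of centres $v$ with $y^-(v)\ge1$. A centre outside $Y$ has at most two edges of $T$ besides its pendant edges. If a hyperedge $e$ avoided $Y$, at most $2|e|$ edges of $T$ would be available for its $2|e|+1$ clients. So $Y$ is a cover. In the second case of Lemma 3.3, this gives $\mathrm{OPT}\ge n-1+(1-2/k)N$.

The ratio between the two bounds is at least
$$
1+\frac{1-3/k}{B+\sqrt B}\ \ge\ 1+\frac1B\Big(1-\frac3k-\frac1{\sqrt B}\Big),
$$
and the choice of $k$ completes the proof. $\square$

## 4. Properties of degree bounded hierarchies

In this section, we bound the cost of completing a spanning tree into a feasible hierarchy. We then show how to obtain a tree for which this cost is small. From now on, $B\ge3$, so $q\ge2$.

*Notations.* We write $t^+=\max(t,0)$. The set of edges at $v$ is $\delta(v)$, the least cost of such an edge is $w_v$, and $w(S)=\sum_{v\in S}w_v$. The spanning tree polytope of $G$ is $\mathcal P(G)$. The *slack* of $v$ is the right side of (1) minus its left side.

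We add arcs to $y$ by two operations.

- A *detour* at $v$ adds both orientations of a cheapest edge at $v$. It costs $2w_v$ and raises the slack of both ends by $q-1$.
- When $T$ is rooted, a *return* from a child $u$ to its parent $v$ adds the arc $(u,v)$. It raises the slack of $v$ by $q$ and lowers that of $u$ by 1.

**Proposition 4.1.** *From any spanning tree $T$, one can compute in polynomial time a feasible hierarchy of cost*
$$
c(T)+\sum_v2w_v\Big\lceil\frac{(\deg_T(v)-B)^+}{B-2}\Big\rceil .
$$

*Proof.* Make the indicated number of detours at each vertex, and apply Lemma 3.1. $\square$

Root $T$ at a leaf. Let $d_v$ be the number of children of $v$, and let $C_v$ be the total cost of the edges to these children. Thus $d_v=\deg_T(v)-1$, except that the root has one child, and $\sum_vC_v=c(T)$. If $d_v\ge1$, put $a_v=C_v/d_v$.

**Proposition 4.2.** *One can compute in polynomial time a feasible hierarchy $H(T)$ of cost at most $c(T)+\sum_v\rho_v$, where*
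$$
\rho_v=\begin{cases}C_v/q^2&\text{if }d_v\le q,\\[2pt](d_v-1)\min\Big\{\dfrac{a_v}q,\dfrac{2w_v}{q-1}\Big\}&\text{if }d_v>q.\end{cases}
$$

*Proof.* We first give a random construction, which treats parents before their children. Let $b_v\in\{0,1\}$ indicate whether a return is made from $v$ to its parent. When $v$ is treated, its slack is at least $q-d_v-b_v$, and no later operation lowers it. Nothing is needed if $d_v=0$.

If $d_v>q$ and $2w_v/(q-1)<a_v/q$, make
$$
\Big\lceil\frac{d_v+1-q}{q-1}\Big\rceil\le\frac{d_v-1}{q-1}
$$
detours at $v$. The slack becomes nonnegative, at a cost of at most $\rho_v$.

Otherwise, put $j_v=\lceil(d_v+b_v)/q\rceil-1$, and make a return from each of $j_v$ distinct children chosen uniformly at random. Again the slack becomes nonnegative. The expected cost is $a_v\mathbb E[j_v]$. Since $j_v\le\lfloor d_v/q\rfloor$, every vertex $u$ has $\Pr(b_u=1)\le1/q$. Two cases are possible.

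1. If $q$ does not divide $d_v$, then $j_v=\lfloor d_v/q\rfloor\le(d_v-1)/q$. In particular, $j_v=0$ when $d_v<q$.
2. If $q$ divides $d_v$, then $\mathbb E[j_v]\le d_v/q-1+1/q\le(d_v-1)/q$. When $d_v=q$, the expected cost is at most $a_v/q=C_v/q^2$.

The expected cost at $v$ is therefore at most $\rho_v$.

The cheapest outcome of this construction is found by dynamic programming from the leaves. For each $v$ and each value of $b_v$, compute the least cost of the operations in the subtree of $v$. If $v$ uses returns, this amounts to selecting the $j_v$ children for which a return causes the smallest increase. $\square$

**Corollary 4.3.** *The hierarchy $H(T)$ satisfies both*
$$
c(H(T))\le\Big(1+\frac1B\Big)\Big(c(T)+\frac1q\sum_vw_v(\deg_T(v)-B-1)^+\Big) \tag{3}
$$
*and*
$$
c(H(T))\le\Big(1+\frac1q\Big)c(T)-\frac1{2B}\sum_{v:\ \deg_T(v)\le B}w_v(\deg_T(v)-1). \tag{4}
$$

*Proof.* If $d_v\le q$, then $\rho_v\le C_v/B$, because $q^2\ge q+1$. If $d_v\ge B$, let $m_v=\min\{a_v,(B+1)w_v\}$. For $q\ge2$ we have $2/(q-1)\le(B+1)/q$. Hence
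$$
\rho_v\le m_v\frac{d_v-1}q=m_v\frac{d_v}B+m_v\frac{d_v-B}{qB}\le\frac{C_v}B+\Big(1+\frac1B\Big)\frac{w_v(d_v-B)}q .
$$
Summing over $v$ gives (3).

For (4), note that $\rho_v\le C_v/q$ for every $v$. If $\deg_T(v)\le B$, then $d_v\le q$, and
$$
\frac{C_v}q-\rho_v=\frac{q-1}{q^2}\,C_v\ge\frac{w_v(\deg_T(v)-1)}{2B}.\qquad\square
$$

For an integer $\beta\ge1$, a rational $\kappa\ge0$ and $x\in\mathcal P(G)$, define
$$
\Phi_{\beta,\kappa}(x)=c(x)+\kappa\sum_vw_v\big(x(\delta(v))-\beta\big)^+ .
$$

**Proposition 4.4.** *Given a rational $x\in\mathcal P(G)$, one can compute in polynomial time a spanning tree $T$ such that*
$$
c(T)+\kappa\sum_vw_v(\deg_T(v)-\beta-1)^+\le\Phi_{\beta,\kappa}(x).
$$

*Proof.* Replace each edge by four parallel copies, one for each subset of its ends. A copy is *counted* at the ends in its subset, and its cost is increased by $\kappa w_v$ for each end $v$ at which it is not counted. Let $D_v$ be the set of copies counted at $v$. Distribute $x_e$ among the copies as if each end $v$ were counted independently with probability $\min\{1,\beta/x(\delta(v))\}$. This gives a fractional spanning tree of cost $\Phi_{\beta,\kappa}(x)$ with mass at most $\beta$ on each $D_v$.

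It suffices to find a spanning tree of no greater cost with at most $\beta+1$ edges in each $D_v$. Indeed, at least $(\deg_T(v)-\beta-1)^+$ of its edges then pay $\kappa w_v$. Such a tree is produced by the iterative relaxation of [6], which we recall for completeness.

Take an optimal vertex $\xi$ of the spanning tree polytope intersected with the constraints $\xi(D_v)\le\beta_v$, where initially $\beta_v=\beta$. Delete the edges of value 0. Contract the edges of value 1 and decrease the bounds accordingly. Drop every constraint whose remaining set satisfies $|D_v|\le\beta_v+1$, and repeat. The total cost never increases, and each bound is exceeded by at most one.

Suppose that the remaining edge set $M$ is nonempty and no step applies. By the standard uncrossing of rank constraints [19], $\xi$ is determined by $|M|$ linearly independent tight constraints: the rank constraints of a chain $M_1\subset\dots\subset M_t$, and the degree constraints of a set $Z$ of vertices. The ranks along the chain are distinct positive integers, so $t\le\xi(M_t)\le\xi(M)$. Each edge lies in at most two sets $D_v$, and therefore
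$$
2|Z|\le\sum_{v\in Z}\sum_{e\in D_v}(1-\xi_e)\le2(|M|-\xi(M))\le2(|M|-t)=2|Z|.
$$
Equality forces $M_t=M$ and places every edge in exactly two sets $D_v$ with $v\in Z$. This contradicts linear independence. $\square$

## 5. Exact formulation of the DCMSH problem and its relaxation

Lemma 3.1 shows that the passages through an arc need not be distinguished. Connectivity is required only of the tree $T$, and the other passages are simply counted. Fix a vertex $r$.

**ILP variables:**

- $x_e\in\{0,1\}$, for $e\in E$: equal to 1 if $e$ belongs to $T$.
- $y_a\in\mathbb Z_+$, for $a\in A$: the number of additional passages through $a$.
- $z_a\ge0$ and $f_a^t\ge0$, for $a\in A$ and $t\in V\setminus\{r\}$: a continuous orientation of $T$, and a flow from $r$ to $t$.

The objective is to minimize $c(x)+c(y)$ under the following constraints.

**Degree constraints:**
$$
x(\delta(v))+y^+(v)\le B+(B-1)\,y^-(v)\qquad\forall v\in V. \tag{5}
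$$

**Connectivity constraints:**
$$
x(E)=n-1,\qquad x_{uv}=z_{(u,v)}+z_{(v,u)}\quad\forall uv\in E, \tag{6}
$$
$$
f^t\le z,\qquad (f^t)^+(v)-(f^t)^-(v)=\mathbf 1_{v=r}-\mathbf 1_{v=t}\quad\forall t\ne r,\ \forall v\in V. \tag{7}
$$

Constraints (6) and (7) are the classical multicommodity description of spanning trees. The projection on $x$ of their nonnegative solutions is exactly $\mathcal P(G)$ [20]. The program has $3|E|$ integer variables and $O(n|E|)$ continuous variables and constraints, whatever the value of $B$. Let $\mathrm{LP}$ be the value of its linear relaxation.

**Theorem 5.1.** *For every $B\ge3$, the ILP has value $\mathrm{OPT}$, and a feasible hierarchy of cost at most $(1+1/B)\,\mathrm{LP}$ can be computed in deterministic polynomial time.*

*Proof.* The integral solutions project onto the admissible pairs, so the first assertion follows from Lemma 3.1.

Let $(x,y)$ be optimal for the relaxation. By (5), $y^-(v)\ge(x(\delta(v))-B)^+/q$. Every arc entering $v$ costs at least $w_v$, so $\Phi_{B,1/q}(x)\le\mathrm{LP}$. Apply Proposition 4.4 with $\beta=B$ and $\kappa=1/q$. By (3), the resulting tree satisfies $c(H(T))\le(1+1/B)\,\mathrm{LP}$. $\square$

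This analysis is nearly tight. In a star with $B+1$ leaves and unit costs, $\mathrm{OPT}=B+2$ and $\mathrm{LP}\le B+1+1/q$. The integrality gap is thus at least $1+1/B-O(1/B^2)$. The ratio obtained in the next section therefore cannot be proved against this relaxation.

## 6. Approximation for large degree bounds

By (4), a vertex saves money if it has many edges and still respects the bound. The algorithm looks for a tree with many such vertices, in three steps. The first step identifies the vertices that are likely to have many edges. The second samples them, so that few tree edges join two sampled vertices and matroid intersection becomes applicable. The third chooses greedily the sampled vertices that may exceed the bound.

We assume $B\ge16$. For the analysis, fix an optimal admissible pair $(T^*,y)$. Then
$$
\deg_{T^*}(v)\le B+q\,y^-(v)\quad\text{for all }v,\qquad c(T^*)+\sum_vw_v\,y^-(v)\le\mathrm{OPT}. \tag{8}
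$$

### 6.1. First step: Selection of the loaded vertices

Put $\beta=\lfloor B/2\rfloor-1$ and $\kappa=8/B$. By linear programming, find a minimizer $x$ of $\Phi=\Phi_{\beta,\kappa}$ over $\mathcal P(G)$. Let $W=\{v:x(\delta(v))\ge\beta\}$. Let $H_1$ be the hierarchy obtained from $x$ by Proposition 4.4 followed by Proposition 4.1.

**Lemma 6.1.** *We have $w(W)\le12\,\mathrm{OPT}/B$. Moreover, if $c(H_1)>(1+\frac1{2B})\mathrm{OPT}$, then*
$$
\sum_{v\in W}w_v\deg_{T^*}(v)>\mathrm{OPT}/16 .
$$

*Proof.* Every $x'\in\mathcal P(G)$ satisfies $\sum_vw_vx'(\delta(v))\le2c(x')$. Hence $c(x)\le\Phi(x)\le(1+2\kappa)c(T^*)\le2\,\mathrm{OPT}$, and $\beta\,w(W)\le4\,\mathrm{OPT}$. Since $\beta\ge B/3$, the first assertion follows.

For an integer $d>B$, we have
$$
2\Big\lceil\frac{d-B}{B-2}\Big\rceil\le\frac{2d}{B-2}\le\frac{4d}B\le\kappa(d-\beta-1).
$$
Therefore $c(H_1)\le\Phi(x)$. Let $\Phi_W$ be obtained from $\Phi$ by keeping only the penalties of the vertices of $W$. The two functions agree near $x$. So $x$ is a local minimizer of the convex function $\Phi_W$ on $\mathcal P(G)$, and hence a global one. Comparing with $T^*$ gives
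$$
c(H_1)\le\Phi_W(x)\le\mathrm{OPT}+\frac8B\sum_{v\in W}w_v\deg_{T^*}(v),
$$
which proves the second assertion. $\square$

### 6.2. Second step: Construction of an auxiliary problem

Put $p=2^{-12}$. Take a sample space of polynomial size for a random set $U\subseteq W$ in which the events $v\in U$ have probability $p$ and are pairwise independent. For instance, embed $W$ in the smallest binary field with at least $\max(n,2^{12})$ elements, and take the preimage in $W$ of a fixed subset of density $p$ under a random affine map. The algorithm tries every $U$ in this space.

For a given $U$, we build a multigraph $G_U$ on $V$ in which an edge may have an *owner*. Each edge $e$ of $G$ receives the cost $(1+1/q)c_e$, and is then treated as follows.

- If $e$ has no end in $U$, it has no owner.
- If $e$ has exactly one end in $U$, that end owns it.
- If $e=uv$ has both ends in $U$, it is replaced by two copies. One is owned by $u$ and has a surcharge $w_v$. The other is owned by $v$ and has a surcharge $w_u$.

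Let $\gamma$ denote the resulting costs. For a spanning tree $T$ of $G_U$, let $\ell_v$ be the number of its edges owned by $v$. For $S\subseteq U$, define
$$
F_S(T)=\gamma(T)-\frac1{2B}\sum_{v\in U}w_v\min(\ell_v,B)+\sum_{v\in U\setminus S}w_v(\ell_v-B)^+,\qquad h(S)=\min_TF_S(T).
$$

Viewing $T$ as a spanning tree of $G$, we have
$$
c(H(T))\le F_S(T)+w(S)+\frac{w(U)}{2B}. \tag{9}
$$
To see this, compare with (4). If $v\in U$ has $\deg_T(v)\le B$, its negative term in $F_S$ exceeds its saving in (4) by at most $w_v/(2B)$ in absolute value. If $v\in U$ has $\deg_T(v)>B$, then $v\in S$, or $v\notin S$ and $\ell_v>B$, or some edge of $T$ at $v$ is owned by its other end. In each case the right side of (9) contains a separate positive term of at least $w_v$. This outweighs the negative term of $v$, whose absolute value is at most $w_v/2$.

The next property is an instance of discrete convexity [21]. We prove it directly.

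**Proposition 6.2.** *The value $h(S)$ and a tree attaining it can be computed in polynomial time. The function $h$ is nonincreasing and supermodular, that is,*
$$
h(S)+h(S')\le h(S\cup S')+h(S\cap S').
$$

*Proof.* Monotonicity is immediate. Replace each edge $e$ owned by a vertex $v$ by two copies. The first costs $\gamma_e-w_v/(2B)$, and at most $B$ first copies may be used for each owner. The second costs $\gamma_e$ if $v\in S$, and $\gamma_e+w_v$ otherwise. Then $h(S)$ is the least cost of a spanning tree that is independent in a partition matroid. This is a weighted matroid intersection problem.

The matroid intersection polytope is integral [19]. Hence $h(S)$ is also the minimum of $F_S$ over $\mathcal P(G_U)$, with fractional loads $\ell_v$. Let $J(S)\subseteq\mathbb R^U$ be the box whose $v$-th side is $[-w_v/(2B),0]$ if $v\in S$, and $[-w_v/(2B),w_v]$ otherwise. The terms of $F_S-\gamma$ that concern $v$ add up to the maximum of $\lambda_v(\ell_v-B)-w_v/2$ over this side. The minimax theorem gives
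$$
h(S)=\max_{\lambda\in J(S)}g(\lambda),\qquad g(\lambda)=\operatorname{mst}(\gamma^\lambda)-B\sum_{v\in U}\lambda_v-\frac{w(U)}2 .
$$
Here $\gamma^\lambda$ is obtained by adding $\lambda_v$ to the cost of every edge owned by $v$, and $\operatorname{mst}$ is the minimum cost of a spanning tree.

For a cost vector $\zeta$ with entries in $[-K,K]$, Kruskal's algorithm shows that
$$
\operatorname{mst}(\zeta)=K(n-1)-\int_{-K}^K\operatorname{rank}\{e:\zeta_e\le t\}\,dt .
$$
Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. By submodularity of the rank,
$$
\operatorname{mst}(\zeta)+\operatorname{mst}(\zeta')\le\operatorname{mst}(\zeta\wedge\zeta')+\operatorname{mst}(\zeta\vee\zeta').
$$
Each edge has at most one owner, so the map $\lambda\mapsto\gamma^\lambda$ preserves $\wedge$ and $\vee$. Hence $g$ satisfies the same inequality. Finally, if $\lambda\in J(S)$ and $\lambda'\in J(S')$, then $\lambda\wedge\lambda'\in J(S\cup S')$ and $\lambda\vee\lambda'\in J(S\cap S')$. Taking $\lambda$ and $\lambda'$ to be maximizers proves the claim. $\square$

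### 6.3. Third step: Construction of the hierarchy

Start from $S=\emptyset$. Let $\theta$ be the largest value of $(h(S)-h(S\cup\{v\}))/w_v$ over $v\in U\setminus S$, with $\theta=0$ if $S=U$. As long as $\theta>1$, add a vertex attaining it to $S$. At the end, take a tree $T$ attaining $h(S)$ and put $H_U=H(T)$. The analysis follows that of the greedy algorithm for submodular cover [22].

**Lemma 6.3.** *Suppose that $S^*\subseteq U$, $h^*\in\mathbb R$ and $\eta>0$ satisfy $h(S^*)\le h^*$, $h(\emptyset)\le h^*+q\eta$ and $w(S^*)\le\eta$. Then the final set $S$ satisfies*
$$
h(S)+w(S)\le h^*+(1+\ln q)\eta .
$$

*Proof.* For the current set $S$, put $R=h(S)-h^*$. Proposition 6.2 gives
$$
R\le h(S)-h(S\cup S^*)\le\sum_{v\in S^*\setminus S}\big(h(S)-h(S\cup\{v\})\big)\le\theta\eta .
$$
Let $\psi(t)=1$ for $t\le\eta$, and $\psi(t)=\eta/t$ for $t>\eta$. A step that adds $v$ has $\theta\ge\max(1,R/\eta)$, and it lowers $R$ to $R'=R-\theta w_v$. Since $\psi$ is nonincreasing,
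$$
w_v\le(R-R')\psi(R)\le\int_{R'}^R\psi(t)\,dt .
$$
Initially $R\le q\eta$. At the end $\theta\le1$, so the final value $R_1$ is at most $\eta$. Summing over the steps gives $w(S)\le\int_{R_1}^{q\eta}\psi(t)\,dt=\eta-R_1+\eta\ln q$. $\square$

Let $T_0$ be a minimum spanning tree of $G$. The algorithm returns the cheapest among $H(T_0)$, $H_1$ and the hierarchies $H_U$.

**Theorem 6.4.** *There is a constant $c_0>0$ such that, for every sufficiently large $B$, this deterministic polynomial-time algorithm returns a feasible hierarchy of cost at most*
$$
\Big(1+\frac1B-\frac{c_0}{B\ln B}\Big)\mathrm{OPT}.
$$

*Proof.* Put $\eta=2^{-21}\mathrm{OPT}/(B\ln B)$. This quantity is used only in the analysis. If $c(T_0)\le\mathrm{OPT}-\eta$, then (4) gives
$$
c(H(T_0))\le\Big(1+\frac1q-\frac{2^{-21}}{B\ln B}\Big)\mathrm{OPT}. \tag{10}
$$
If $c(H_1)\le(1+\frac1{2B})\mathrm{OPT}$, we are done. Suppose that neither case occurs.

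Since $c(T^*)\ge c(T_0)>\mathrm{OPT}-\eta$, (8) implies
$$
\sum_vw_v\,y^-(v)\le\eta,\qquad\sum_vw_v(\deg_{T^*}(v)-B)^+\le q\eta\le\frac{\mathrm{OPT}}{32}. \tag{11}
$$
Together with Lemma 6.1, this yields
$$
\sum_{v\in W}w_v\min(\deg_{T^*}(v),B)\ge\frac{\mathrm{OPT}}{32}. \tag{12}
$$

Root $T^*$. For each $U$, regard $T^*$ as a tree of $G_U$ by taking, for each edge with both ends in $U$, the copy owned by the parent. Let $U'$ be the set of vertices of $U$ whose parent is in $U$. The surcharges add up to $w(U')$. Moreover, $\ell_v=\deg_{T^*}(v)-1$ on $U'$, and $\ell_v=\deg_{T^*}(v)$ on $U\setminus U'$.

Put $S^*=\{v\in U:y^-(v)\ge1\}$ and $h^*=F_{S^*}(T^*)$. By (8), the vertices of $U\setminus S^*$ have $\ell_v\le B$. Hence
$$
h^*\le\Big(1+\frac1q\Big)\mathrm{OPT}+2w(U')-\frac1{2B}\sum_{v\in U}w_v\min(\deg_{T^*}(v),B).
$$
Pairwise independence and Lemma 6.1 give $\mathbb E[w(U')]\le p^2w(W)\le12p^2\,\mathrm{OPT}/B$. By (12), some $U$ in the sample space therefore satisfies
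$$
h^*\le\Big(1+\frac1q+\frac{24p^2-p/64}B\Big)\mathrm{OPT}\le\Big(1+\frac1q-\frac{2^{-19}}B\Big)\mathrm{OPT}.
$$

Fix this $U$. By (11), $w(S^*)\le\eta$ and $h(\emptyset)\le F_\emptyset(T^*)\le h^*+q\eta$. So Lemma 6.3 applies. We have $(1+\ln q)\eta\le2^{-20}\mathrm{OPT}/B$ and $w(U)/(2B)\le6\,\mathrm{OPT}/B^2$. Inequality (9) now gives
$$
c(H_U)\le\Big(1+\frac1q-\frac{2^{-20}}B+\frac6{B^2}\Big)\mathrm{OPT}. \tag{13}
$$
Finally, $1/q=1/B+O(1/B^2)$. For sufficiently large $B$, both (10) and (13) imply the theorem with $c_0=2^{-22}$. $\square$

## 7. Conclusion and future works

A degree bounded hierarchy can be described by a spanning tree and a count of the additional passages through each arc. This description gives an exact ILP whose relaxation is within $1+1/B$ of the optimum for every $B\ge3$, which improves the ratio $B/(B-1)$. The problem is APX-complete for every $B\ge2$. Unless $\mathrm P=\mathrm{NP}$, the coefficient of $1/B$ in the ratio cannot be lowered by any positive constant as $B$ grows.

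Theorem 6.4 is an asymptotic result: its constants have not been optimized, and it requires a very large $B$. For practical degree bounds, Theorem 5.1 is the relevant guarantee, and a computational comparison of our ILP with that of [1] remains to be made. Two theoretical questions also remain. The first is to remove the factor $(\ln\ln B)^2$ that separates the second-order terms of Theorems 3.4 and 6.4. The second is to determine the best ratio for small bounds, starting with whether $4/3$ can be improved for $B=3$.
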